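# Dating Past Regime Switches from One Cross-Section of Firms in a Model of Irreversible Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-regime economy of Aïd, Basei and Ferrari, all firms face the same macroeconomic shocks, so the distribution of their sizes at a given date depends on the past. We ask how much of the past can be read from it. If the regimes differ in volatility or in investment threshold, the exact cross-section determines the entire history. For equal volatilities, distinct thresholds and known parameters, we solve the sampled problem to leading order. The sizes of $N$ firms, observed once, carry $(K'/(8\pi K)+o(1))(\log N)^2$ nats of information on the history, where $K,K'$ are complete elliptic integrals of an explicit modulus. Apart from $o(\log N)$ exceptions, a switch of age $t\log N$ can be dated with error $N^{-\kappa(t)+o(1)}$, and no better. The exponent $\kappa$ is explicit and falls from $1/2$ to $0$ at a finite horizon $\alpha$. Between $\alpha$ and a second horizon $\beta$, the sample still carries information of order $(\log N)^2$ on the switches taken together.

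**Keywords:** irreversible investment; regime switching; firm size distribution; business-cycle dating; total positivity.

**MSC2020 subject classification:** 60J70, 62B10, 91A16, 31A15.

## 1. Introduction

We study what the sizes of firms at a single date reveal about the macroeconomic past. The setting is the mean-field equilibrium of Aïd, Basei and Ferrari (2025). Capacity depreciates and receives idiosyncratic shocks, and each firm invests just enough to stay above a threshold that depends on a common two-state Markov chain.

The stationary law computed in that paper averages over all paths of the chain, while an actual industry has lived through only one. Each switch to the high-threshold regime lifts all small firms to the same size. Idiosyncratic shocks then blur this mark, and later switches overwrite part of it. Suppose that an observer has the current sizes of $N$ firms and no time series. Which past switches can be dated, and how accurately?

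**Mathematical results.** If the regimes differ in threshold or volatility, the exact cross-section determines every past switch (Theorem 2.2). Our main result, Theorem 2.4, concerns a sample of $N$ firms when the regimes have equal volatilities and distinct thresholds, and the parameters are known. It gives the leading term of the mutual information between sample and history. It also gives the optimal error exponent for all but $o(\log N)$ of the switches of age $O(\log N)$.

The problem is nonlinear, since the unknown is the boundary at which firms are reflected, and the number of relevant dates grows with $N$. We write the difference of two cross-sections as an alternating sum of Brownian hitting functionals. Their determinants are weights of non-intersecting paths. Shifting these paths shows that, to leading order, the moving boundary may be replaced by a flat one, for which Cauchy's determinant applies. This leads to an energy problem that we solve in closed form.

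**Economic results.** Under the assumptions of Theorem 2.4, the past divides into three parts. Most switches younger than $\alpha\log N$ can be dated with an error that is a negative power of $N$. Most switches with ages between $\alpha\log N$ and $\beta\log N$ cannot, although the sample is highly informative about them jointly. Older switches leave no trace at leading order. Neither horizon depends on the amplitude of the cycle. Whatever the parameters, at most $(1/(2\pi)+o(1))\log N$ switches can be dated at a polynomial rate.

**Related literature.** The dependence of the cross-section on aggregate history is central to Bertola and Caballero (1994) and Krusell and Smith (1998). Stationary laws and tails under Markov modulation are studied by D'Auria and Kella (2012) and Beare and Toda (2022). Regimes are usually dated from time series, either aggregate (Hamilton, 1989) or disaggregated (Qin and Qu, 2026). Moving boundaries have been recovered from the law of a passage time (Ekström and Janson, 2016) and from measurements taken over time (Vessella, 2008). Liu and Zuazua (2025) recover initial sources of the heat equation from terminal data. We know of no earlier result on recovering a reflecting barrier from one sampled cross-section.

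In regular models of fixed dimension, mutual information is of order $\log N$ (Clarke and Barron, 1990). More generally it is governed by metric entropy (Haussler and Opper, 1997), and squared logarithms with potential-theoretic constants are classical for analytic function classes (Widom, 1972). We borrow the determinant formula of Karlin and McGregor (1959), an inequality for exponential sums (see Borwein, Erdélyi and Zhang, 1994), and Vitushkin's idea of counting cells through their faces (see Yomdin and Comte, 2004). Our energy problem is of the constrained type studied by Lax and Levermore (1983), Dragnev and Saff (1997), and Beckermann and Gryson (2010).

**Structure of the paper.** Section 2 states the results and Section 3 discusses them. Section 4 proves Theorem 2.4. Appendix A contains the proof of Theorem 2.2 and the technical estimates.

## 2. The Model and the Main Results

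Let $\varepsilon$ be a stationary Markov chain on $\{1,2\}$ that leaves state $i$ at rate $p_i>0$. A firm's capacity follows
$$dX_t=-\delta X_t\,dt+\sigma_{\varepsilon_t}X_t\,dB_t+X_t\circ dI_t,\tag{2.1}$$
where $\delta,\sigma_1,\sigma_2>0$ and $I$ is cumulative investment in logarithmic units. The firms' Brownian motions are independent of each other and of $\varepsilon$. In the equilibrium of Aïd, Basei and Ferrari (2025, Theorem 2.4), $I$ is the minimal control that keeps $X_t\ge a_{\varepsilon_t}$. We use only this form of the policy, so $a_1,a_2>0$ may be arbitrary.

The economy started in the infinite past and is observed at date $0$. A *history* is a right-continuous function $\iota:[0,\infty)\to\{1,2\}$ with locally finitely many jumps; $\iota(s)$ is the regime at age $s$, that is, at date $-s$. Its jumps $s_1<s_2<\cdots$ are the *turning points*. We set $s_0=0$ and call $\ell_j=s_j-s_{j-1}$ the length of the $j$-th *spell*. By reversibility, the random history has the law of $\varepsilon$.

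By Skorokhod's formula and time reversal, a firm's log size at date $0$ is distributed as
$$Z=\sup_{s\ge0}\Big\{\log a_{\iota(s)}+\int_0^s\sigma_{\iota(r)}\,dW_r-\int_0^s\big(\delta+\tfrac12\sigma_{\iota(r)}^2\big)dr\Big\},\tag{2.2}$$
where $W$ is a standard Brownian motion.

**Definition 2.1.** The *cross-section* $F_\iota$ is the distribution function of $Z$ for the fixed history $\iota$. A *census* $\mathbf Z=(Z^1,\dots,Z^N)$ consists of $N$ draws from $F_\iota$, independent given $\iota$.

**Theorem 2.2.** [Identification] *Suppose $(a_1,\sigma_1)\ne(a_2,\sigma_2)$. If the cross-sections of two histories agree on a nonempty open interval above $\max_i\log a_i$, then the histories coincide.*

The quantitative results need a further condition.

**Assumption 2.3.** $\sigma_1=\sigma_2=\sigma$ and $a_1\neq a_2$.

Define
$$\gamma=\frac{(\delta+\sigma^2/2)^2}{2\sigma^2},\qquad \nu=\frac{2p_1p_2}{p_1+p_2},\qquad k=\tanh\frac{\gamma}{2\nu}.$$
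Here $\nu$ is the frequency of turning points, and $\gamma$ is the convergence rate of reflected random growth with a fixed barrier (see Gabaix et al., 2016). Let $K=\int_0^1[(1-x^2)(1-k^2x^2)]^{-1/2}dx$, and let $K'$ be the same integral with $\sqrt{1-k^2}$ in place of $k$. Put
$$\alpha=\frac1{4\nu K},\qquad \beta=\frac\alpha k,\qquad g(t)=\frac{1+k^2-2\alpha^2/t^2}{1-k^2},$$
so that $g(\alpha)=-1$ and $g(\beta)=1$. The *dating exponent* is
$$\kappa(t)=\nu\int_{t\wedge\alpha}^{\alpha}\operatorname{arccosh}|g(r)|\,dr.$$
We will see that $\kappa(0)=1/2$. Write $L=\log N$ and $\kappa_j=\kappa(j/(\nu L))$. Note that $s_j\sim j/\nu$ almost surely.

A *dating rule* assigns to each census, measurably, a set $\widehat S$ of at most $L^2$ ages. It may use the parameters of the model. Its errors are
$$\mathrm{err}_j=\min\{1,\operatorname{dist}(s_j,\widehat S)\}.$$
We denote mutual information by $\mathsf I$.

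**Theorem 2.4.** [Information, dating and horizons] *Let Assumption 2.3 hold, and let $N\to\infty$.*

*(i) The information in a census satisfies*
$$\frac{\mathsf I(\iota;\mathbf Z)}{L^2}\longrightarrow\frac{K'}{8\pi K}.$$

*(ii) Fix $\Lambda>0$. There is a dating rule such that, for every $\zeta>0$,*
$$\mathbb E\,\#\{j\le\Lambda L:\ \mathrm{err}_j>N^{-\kappa_j+\zeta}\}=o(L).$$
*Conversely, for every dating rule and every $\zeta>0$,*
$$\mathbb E\,\#\{j\le\Lambda L:\ \mathrm{err}_j<N^{-\kappa_j-\zeta}\}=o(L).$$

*(iii) For every $t>0$, the ratio $\mathsf I\big((s_j)_{j>\nu tL};\mathbf Z\big)/L^2$ converges. Its limit is positive if and only if $t<\beta$.*

**Remark 2.5.** Assumption 2.3 holds in equilibrium when the regimes differ only by a shift of the inverse demand curve. Indeed, a common threshold $a$ would give equal outputs and hence different prices. The difference of the two marginal values would then be a nonzero multiple of $1-(x/a)^{-r}$ for some $r>0$. This contradicts smooth fit at $a$ (Aïd, Basei and Ferrari, 2025, Proposition 4.2).

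We do not prove an analogue of Theorem 2.4 for $\sigma_1\ne\sigma_2$. In that case, moving one turning point also changes the variance accumulated up to all greater ages, and our sign argument no longer applies.

## 3. Numerical Values and Economic Implications

The table uses $\delta=0.1$ and $\sigma=0.2$, so that $\gamma=0.18$. Its first row has the switching rates used in the figures of Aïd, Basei and Ferrari.

| $p_1,\ p_2$ | $\alpha$ (years) | $\beta$ (years) | $K'/(8\pi K)$ |
|---|---|---|---|
| $1/10,\ 1/5$ | 1.08 | 1.83 | 0.046 |
| $1/2,\ 1/2$ | 0.32 | 1.77 | 0.079 |

In the first row, a tenfold increase in $N$ extends the two horizons by about 2.5 and 4.2 years. These are leading-order slopes, and lower-order terms may matter at realistic sample sizes.

The thresholds do not enter the constants. Costs, discounting and the size of demand shocks therefore affect the memory of the census only at lower order.

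The speed of the cycle does matter. As $\nu\to0$, both horizons tend to $1/(2\gamma)$. As $\nu\to\infty$, we have $\alpha\to0$ but $\beta\to1/(\pi\gamma)$. A fast cycle thus leaves a lasting trace in which the separate switches are hard to tell apart.

Finally, the number of turning points inside the dating horizon is about $\nu\alpha L=L/(4K)$, and $K>\pi/2$. Asymptotically, each further datable turning point multiplies the required sample size by more than $e^{2\pi}\approx535$.

## 4. Determinant Estimates and Proof of Theorem 2.4

The proof has four steps.

1. **First step** (Section 4.1): we estimate determinants of Brownian hitting functionals.
2. **Second step** (Section 4.2): we solve the resulting energy problem.
3. **Third step** (Section 4.3): we compute the information, proving (i) and (iii).
4. **Fourth step** (Section 4.4): we treat individual dates, proving (ii).

Choose units so that $\sigma=1$ and $\max_i a_i=1$. Put $v=\delta+1/2$, so that $\gamma=v^2/2$. We identify a history with its barrier $b(s)=\log a_{\iota(s)}\in\{-\Delta,0\}$, where $\Delta>0$. From now on, "time" means age.

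Let $n=\lfloor\Lambda L\rfloor$. Enlarging $\Lambda$, we may assume that $\Lambda>2\nu/\gamma$ and $\mathbb Ee^{-\gamma s_n}\le1/N$. Constants $c,C>0$ do not depend on $N$ or on the history, and $N$ is always large.

The distribution function of log size at age $s$ is
$$U_b(s,y)=\mathbb P\big(y+W_r+vr>b(s+r)\text{ for all }r\ge0\big),$$
and $F_b=U_b(0,\cdot)$. Comparison with constant barriers gives
$$e^{-2v(y+\Delta)}\le1-U_b(s,y)\le e^{-2vy},\qquad y\ge0.\tag{4.1}$$
Set $\Psi_b(z)=\sqrt N e^{vz}(F_b(z)-1)$, and define $\widehat\Psi$ in the same way from the empirical distribution function. By (4.1),
$$\mathbb E\big[(\widehat\Psi(z)-\Psi_b(z))^2\mid b\big]\le1,\qquad z>0.\tag{4.2}$$

Under $\mathbb E_{t,y}$, let $W$ be a driftless Brownian motion started from $y$ at time $t$. For two histories $b,\tilde b$, let $w=b\vee\tilde b$, and let $\tau$ be the first time that $W\le w$. The strong Markov property and Girsanov's theorem give, for $z>w(0)$,
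$$\Psi_b(z)-\Psi_{\tilde b}(z)=\sqrt N\,\mathbb E_{0,z}\big[e^{-\gamma\tau}e^{vW_\tau}(U_b-U_{\tilde b})(\tau,W_\tau)\big].\tag{4.3}$$
Since $U_b(s,y)=0$ for $y\le b(s)$, *the integrand vanishes if $b(\tau)=\tilde b(\tau)$, and otherwise has, weakly, the sign of $\tilde b(\tau)-b(\tau)$.*

Put $\ell=L^{-1/2}$. A history is *good* if
$$\ell_1>\ell,\qquad \sum_{j\le n+1}\ell_j^{-1}<L^{5/4},\qquad \max_{j\le n}|s_j-j/\nu|<L^{2/3}.\tag{4.4}$$
These conditions hold with probability tending to one, even with a factor 2 to spare. For the second, discard the event $\min_{j\le n+1}\ell_j<L^{-9/8}$ and use Markov's inequality. For the third, use Kolmogorov's inequality.

For a good history, the numbers $\lambda_j=\min\{\ell,\ell_j,\ell_{j+1}\}/20$ satisfy
$$\lambda_j\ge L^{-3/2},\qquad \sum_{j\le n}\lambda_j^{-1}=O(L^{3/2}).\tag{4.5}$$
The *truncation* $b^\circ$ is obtained by deleting the turning points after $s_n$, so that $\ell_{n+1}=\infty$. If $b$ is good, then so is $b^\circ$, and (4.3) gives $|\Psi_b-\Psi_{b^\circ}|\le\sqrt Ne^{-\gamma s_n}\le1/N$.

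### 4.1. First step: Determinants of hitting functionals

Fix a barrier $w$ with hitting time $\tau$. A *column* supported on an interval $J$ is a function
$$H(z)=\sqrt N\,\mathbb E_{0,z}\big[e^{-\gamma\tau}\phi(\tau,W_\tau)\big],$$
where $\phi\ge0$ is bounded and $\phi(t,\cdot)=0$ for $t\notin J$. Columns $H_1,\dots,H_d$ for the same barrier are *ordered* if their supports are disjoint and $J_1<\dots<J_d$. Determinants are evaluated at points $w(0)<z_1<\dots<z_d$.

**Lemma 4.1.** *For ordered columns and independent Brownian motions $W^i$ started from $z_i$,*
$$\det[H_j(z_i)]=N^{d/2}\,\mathbb E\Big[\prod_i e^{-\gamma\tau_i}\phi_i(\tau_i,W^i_{\tau_i});\ \text{no two unabsorbed paths meet}\Big]\ge0.$$
*The determinant is positive if each $\phi_i(\cdot,0)$ is positive on an interval where $w=0$.*

*Proof.* This is the argument of Karlin and McGregor. Expand the determinant over permutations. Exchanging the futures of the first two unabsorbed paths to meet preserves the measure and reverses the sign. If no paths meet, then $\tau_1\le\dots\le\tau_d$, so only the identity contributes. For positivity, confine the paths to disjoint corridors that rise above $0$ and descend in turn to the given intervals. ∎

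We measure the size of a column in two ways. With $t_J=\inf J-L^{-3}$, let
$$M(H)=\sup\big\{\mathbb E_{t,y}\phi(\tau,W_\tau):\ (t=t_J,\ y\le1)\text{ or }(t\ge t_J,\ y=1)\big\}.$$
A path absorbed during $J$ must first visit this set of points $(t,y)$, so $H\le\sqrt N M(H)$. For an interval $R$ preceding $J$, let
$$m(H,R)=\inf_{r\in R,\ y\in[1,2]}\mathbb E_{r,y}\big[\phi(\tau,W_\tau);\ \max_{[r,\tau]}W<y+L^{-2}\big].$$

Consider ordered families, one for each $N$ in some sequence. We say that they have *profile* $\mu$ if:

- each $J_i$ lies in $[L^{-3/4},\infty)$ and in one of the intervals $[j/\nu-L^{3/4},j/\nu+L^{3/4}]$, $j\le n$, with no $j$ used more than twice;
- $L^{-1}\sum_i\delta_{\inf J_i/L}\to\mu$ weakly.

A profile has compact support and density at most $2\nu$. Define
$$G(s,t)=\log\frac{s+t}{|s-t|},\qquad \mathcal G(\mu)=\frac12\iint G\,d\mu\,d\mu,\qquad \mathcal E(\mu)=\int\big(\tfrac12-\gamma t\big)\,d\mu-\mathcal G(\mu).$$
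Let $\varpi$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-z^2/L^2}$.

**Proposition 4.2.** *Let the ordered families have profile $\mu$. The barrier may depend on $N$.*

*(a) We have*
$$\sup_z\det[H_j(z_i)]\le e^{L^2\mathcal E(\mu)+o(L^2)}\prod_iM(H_i).$$

*(b) Let $R_i\subset[L^{-3/4},\infty)$ be intervals of length $L^{-3}$, called windows, at mutual distance at least $L^{-2}$. Suppose that $R_1<J_1<R_2<J_2<\cdots$ and $\operatorname{dist}(R_i,J_i)\le1$. There is a function $D\ge0$, supported on increasing positive $d$-tuples and depending only on the windows, such that*
$$\det[H_j(z_i)]\ge D(z)\prod_i m(H_i,R_i),\qquad \|D\|_{L^2(\varpi^{\otimes d})}\ge e^{L^2\mathcal E(\mu)-o(L^2)}.$$

*Proof.* See Appendix A. ∎

The proposition holds along arbitrary sequences, so the bounds we deduce from it are uniform over good histories. We apply it to three kinds of columns.

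**Lemma 4.3.** *Let $L^{-3/2}\le\lambda\le\ell$ and $R\subset[\inf J-\lambda/2,\inf J-\lambda/4]$.*

*(a) Let $J=[u-N^{-2},u)$ and $\phi=N^2\mathbf 1_J$. Suppose that $w=0$ on $[u-L^{-2},u)$, or that $w=-\Delta$ on $[u-\lambda,u)$. Then $M(H)\le L^C$ and $m(H,R)\ge e^{-C/\lambda}$.*

*In (b) and (c), let $w=b\vee\tilde b$ and $\phi(t,y)=e^{vy}|U_b-U_{\tilde b}|(t,y)\mathbf 1_J(t)$ for $y\le0$.*

*(b) Let $J=[s,s+\eta)$ with $0<\eta\le5\lambda$. Suppose that on $[s-\lambda,s+\eta+\lambda]$ one history jumps only at $s$ and the other only at $s+\eta$, in the same direction. Then $M(H)\le L^C\eta$ and $m(H,R)\ge\eta e^{-C/\lambda}$.*

*(c) Let $J=[s,s+\lambda)$, and suppose that $b,\tilde b$ are constant and different on $[s,s+2\lambda)$. Then $m(H,R)\ge e^{-C/\lambda}$.*

*Proof.* See Appendix A. ∎

By (4.5), the factors $L^C$ and $e^{C/\lambda_j}$ contribute only $e^{o(L^2)}$ to our determinants.

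### 4.2. Second step: Solving the energy problem

Let $\mu^\star$ have density $\varrho$, equal to $\nu$ on $[0,\alpha]$, to $(\nu/\pi)\arccos g$ on $[\alpha,\beta]$, and to $0$ beyond $\beta$. Put
$$\Theta(t)=\tfrac12-\gamma t-\int G(t,s)\,d\mu^\star(s),\qquad \mathcal E^\star=\mathcal E(\mu^\star).$$
For any $\mu$ with bounded, compactly supported density, expanding the quadratic form gives
$$\mathcal E(\mu)=\mathcal E^\star+\int\Theta\,d(\mu-\mu^\star)-\mathcal G(\mu-\mu^\star).\tag{4.6}$$
The kernel $G$ is the Green function of the right half-plane. Hence $\mathcal G(\mu-\mu^\star)>0$ unless $\mu=\mu^\star$.

**Proposition 4.4.** *We have $\Theta=\kappa$ on $[0,\beta]$ and $\Theta<0$ on $(\beta,\infty)$. The measure $\mu^\star$ is the unique maximizer of $\mathcal E$ among compactly supported measures with density at most $\nu$, and $\mathcal E^\star=K'/(8\pi K)$.*

*Proof.* Consider, with the principal branch,
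$$T(x)=\gamma-\nu\operatorname{arccosh}\frac{1+k^2-2\alpha^2/x}{1-k^2}.$$
This function is analytic off $[0,\beta^2]$, with at most logarithmic growth near that segment. It vanishes at infinity because $\cosh(\gamma/\nu)=(1+k^2)/(1-k^2)$. Moreover, $\operatorname{Im}T(t^2+i0)=-\pi\varrho(t)$. Stieltjes inversion gives $T(x)=\int 2s\varrho(s)(x-s^2)^{-1}ds$.

Since $\partial_tG(t,s)=-2s/(t^2-s^2)$, we obtain $\Theta'(t)=-\gamma+\operatorname{Re}T(t^2+i0)$. This is $0$ on $[\alpha,\beta]$ and $-\nu\operatorname{arccosh}|g(t)|$ elsewhere. Also $\Theta(0)=1/2$, and integration by parts yields
$$\nu\int_0^\alpha\operatorname{arccosh}|g|\,dt=\int_0^\alpha\frac{2\nu\,dt}{\sqrt{(1-t^2/\alpha^2)(1-t^2/\beta^2)}}=2\nu\alpha K=\tfrac12.$$
This proves the claims about $\Theta$. Maximality and uniqueness follow from (4.6).

The same integration by parts on $[\alpha,\beta]$ gives the total mass $|\mu^\star|=2\nu\alpha K'/\pi=K'/(2\pi K)$. At the admissible density $\varrho(\cdot/\theta)$, the functional equals $\theta|\mu^\star|/2-c_0\theta^2$ for a constant $c_0$. This is maximal at $\theta=1$, so $\mathcal E^\star=|\mu^\star|/4$. ∎

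### 4.3. Third step: The information in a census

The *cube* of a history records $b(0)$ and $\lfloor L^3s_j\rfloor$ for $j\le n+1$. Its entropy is $O(L\log L)$. A cube is *good* if all histories in its closure are good, which has probability $1-o(1)$.

Within a good cube, let $s_B=(s_j)_{j\in B}$ vary for some $B\subset\{1,\dots,n\}$, and keep the other turning points fixed. For distinct $z_i>b(0)$, consider
$$\Phi:\ s_B\longmapsto(\Psi_b(z_i))_{i\le|B|}.\tag{4.7}$$
This map has three properties.

- It is Lipschitz, by (4.3) and Lemma 4.3(b).
- It is injective. By (4.3), a difference of two values is a combination, with coefficients $\pm1$, of at most $|B|$ ordered columns. Their determinants are positive by Lemma 4.1.
- Where it is differentiable, its Jacobian is, up to sign, $\lim_{\eta\downarrow0}\det[\eta^{-1}H_j^\eta(z_i)]$, with $H_j^\eta$ as in Lemma 4.3(b). To see this, move each $s_j$ by $\eta$ in the direction that lowers the barrier. All the columns then belong to the same barrier $w=b$.

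Thus Proposition 4.2 bounds the Jacobian from both sides. We also need to pass from $\Psi_b$ to the density $f_b=F_b'$. Let $\mathrm{KL}$ denote relative entropy, and put $f_0(z)=2ve^{-2v(z+\Delta)}\mathbf 1_{z>-\Delta}$.

**Lemma 4.5.** *(a) Fix $\zeta\in(0,1/2)$. Let $b,b'$ be good, with $b(0)=b'(0)$. If $|\Psi_b-\Psi_{b'}|\le3N^{-2\zeta}$ on the grid $\Gamma=(b(0),L^2]\cap N^{-\zeta}\mathbb Z$, then $N\,\mathrm{KL}(f_b\|f_{b'})=o(1)$, uniformly.*

*(b) Let $(b,b')$ be any coupling of two copies of the random history. Let $E$ be the event that $b(0)=b'(0)$ and $|s_j-s_j'|\le N^{-3}$ for all $j\le n$. Then*
$$N\,\mathbb E\big[\mathrm{KL}\big(f_b\,\|\,(1-\tfrac1N)f_{b'}+\tfrac1Nf_0\big);E\big]=O(L).$$

*Proof.* See Appendix A. ∎

**Proposition 4.6.** *Let $\mathcal R\subset\mathbb N$ be a deterministic set depending on $N$, and let $\mathcal F=\{1,\dots,n\}\setminus\mathcal R$. If $L^{-1}\sum_{j\in\mathcal F}\delta_{j/(\nu L)}\to\bar\mu$, then*
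$$L^{-2}\,\mathsf I(b;\mathbf Z\mid s_{\mathcal R})\longrightarrow V(\bar\mu):=\max_{0\le\mu\le\bar\mu}\mathcal E(\mu).$$

*Proof.* The maximum is attained because $\mathcal E$ is continuous on this weakly compact set.

*1. Lower bound.* Let $\mu$ be a maximizer. By thinning $\mathcal F$, choose $B\subset\mathcal F$ whose rescaled counting measure tends to $\mu$. By the chain rule, conditioning further on the cube and on all $s_j$ with $j\notin B$ can only decrease the information.

On a good cube, the conditional density of $s_B$ is at most $2L^{3|B|}$, since its logarithm is affine with bounded slopes. Choose windows as in Lemma 4.3 that are valid throughout the cube, and then a point $z$ with $D(z)\ge\|D\|$. By Proposition 4.2(b), the Jacobian of (4.7) has modulus at least $e^{L^2\mathcal E(\mu)-o(L^2)}$ almost everywhere.

Injectivity and the area formula now show that $\Phi(s_B)$ has differential entropy at least $L^2\mathcal E(\mu)-o(L^2)$. By (4.2), its conditional entropy given the census is at most $\frac12|B|\log(2\pi e)$. Subtracting and averaging over good cubes gives the lower bound.

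*2. Counting cells.* Fix $\zeta\in(0,1/2)$, a good cube and $s_{\mathcal R}$. On the closed box $Q$ of possible values of $s_{\mathcal F}$, consider
$$\bar\Phi(s_{\mathcal F})=(\Psi_{b^\circ}(z))_{z\in\Gamma}.$$
Tile $\mathbb R^\Gamma$ by closed cells of side $N^{-2\zeta}$, with an independent uniform shift. We bound the expected number of cells that meet $\bar\Phi(Q)$.

For such a cell, take the lexicographically smallest point of its preimage. Let $B$ be the set of its coordinates that are not at an end of their range. Let $\Gamma'\subset\Gamma$ be the set of coordinates in which its image lies on the boundary of the cell. We claim that $|\Gamma'|\ge|B|$.

Otherwise, let $j=\min B$ and choose $B'\subset B\setminus\{j\}$ with $|B'|=|\Gamma'|$. The map $(s_j,s_{B'})\mapsto(s_j,\bar\Phi_{\Gamma'})$ is continuous and injective. By invariance of domain, it is a local homeomorphism. We can therefore lower $s_j$ while the image stays in the cell, contradicting minimality.

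For almost every shift, no point of a $d$-dimensional face of $Q$ has more than $d$ image coordinates on the lattice, because Lipschitz maps do not raise dimension. Hence $|\Gamma'|=|B|$, and each point found above serves at most $2^n$ cells.

Fix a face with free coordinates $B$, and a set $\Gamma'$ of size $|B|$. By injectivity, the expected number of points of the face that $\bar\Phi_{\Gamma'}$ maps to the lattice is $N^{2\zeta|B|}$ times the volume of the image. Every subsequential profile of $B$ is at most $\bar\mu$. By the area formula and Proposition 4.2(a), the volume is therefore at most $e^{L^2V(\bar\mu)+o(L^2)}$.

There are at most $3^n$ faces, and at most $|\Gamma|^n$ sets $\Gamma'$ for each. The expected number of cells is thus at most
$$\exp\big(L^2(V(\bar\mu)+3\zeta\Lambda)+o(L^2)\big).\tag{4.8}$$

*3. Upper bound.* Define a discrete label $\Xi$ that records the cube and one more item. On a good cube, this item is the cell containing $\bar\Phi(s_{\mathcal F})$. On any other cube, it is $(\lfloor N^3s_j\rfloor)_{j\le n}$. The second case has probability $o(1)$ and so contributes $o(L^2)$ to the entropy. By (4.8) and Jensen's inequality, the entropy of $\Xi$ given $s_{\mathcal R}$ and the shift is at most $L^2(V(\bar\mu)+3\zeta\Lambda)+o(L^2)$.

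Let $\mathcal K$ consist of $\Xi$, $s_{\mathcal R}$ and the shift, and let $b'$ be a conditionally independent copy of $b$ given $\mathcal K$. For any density $f$ determined by $(\mathcal K,b')$,
$$\mathsf I(b;\mathbf Z\mid\mathcal K)\le N\,\mathbb E\,\mathrm{KL}(f_b\|f).$$
Apply Lemma 4.5(a) on good cubes and Lemma 4.5(b) on the others. This gives $\mathsf I(b;\mathbf Z\mid\mathcal K)=O(L)$. Adding the entropy of the label and letting $\zeta\downarrow0$ completes the proof. ∎

Taking $\mathcal R=\emptyset$ proves Theorem 2.4(i). Here we use $\beta<1/(2\gamma)<\Lambda/\nu$, where the first inequality follows from $\Theta(\beta)=0$. For general $\mathcal R$, the chain rule gives
$$L^{-2}\,\mathsf I(s_{\mathcal R};\mathbf Z)\longrightarrow\mathcal E^\star-V(\bar\mu).\tag{4.9}$$
By uniqueness of the maximizer, this limit is zero exactly when $\mu^\star\le\bar\mu$. For $\mathcal R=\{j>\nu tL\}$, that means $t\ge\beta$. This proves (iii).

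### 4.4. Fourth step: Dating individual turning points

**Proposition 4.7.** *Let $b,\tilde b$ be good histories with exactly $n$ turning points each and none in common. Suppose that $\|\Psi_b-\Psi_{\tilde b}\|_{L^2(\varpi)}\le L$. Define $\mathrm{err}_j$ using the turning points of $\tilde b$ as $\widehat S$. Then, for every $\zeta>0$ and uniformly over such pairs,*
$$\#\{j\le n:\ \mathrm{err}_j>N^{-\kappa_j+\zeta}\}=o(L).$$

*Proof.* **Step 1: Separating the signs.** Each $s_j$ separates a maximal interval $A_j$ on which the histories agree from a maximal interval $B_j$ on which they differ. Both histories are constant on each of these intervals. Choose a point $u_j$ as follows.

- If $|A_j|\ge2\lambda_j$, take the point of $A_j$ at distance $\lambda_j$ from $s_j$.
- Otherwise both endpoints of $A_j$ are jumps, one upward and one downward. Take the downward one. It ends a spell at level $0$, which by (4.4) has length at least $L^{-5/4}$.

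In both cases $|u_j-s_j|\le2\lambda_j$, and Lemma 4.3(a) applies to $w=b\vee\tilde b$ with $u=u_j$ and $\lambda=\lambda_j$. Call the resulting column $S_j$.

Put $u_0=0$, and let $H_j$ be the column with $\phi=e^{vy}|U_b-U_{\tilde b}|\le1$ on $[u_{j-1},u_j-N^{-2})$. The family $H_1,S_1,H_2,S_2,\dots$ is ordered. The histories agree between $s_j$ and $u_j$, so (4.3) gives
$$\Psi_b-\Psi_{\tilde b}=\pm\sum_{j\le n}(-1)^jH_j+o(1)\tag{4.10}$$
uniformly on $(0,\infty)$. The remainder comes from the supports of the $S_j$ and from $\tau\ge u_n$.

**Step 2: Removing cancellations.** Let $n_*=\lfloor\nu\alpha L\rfloor$, $\mathcal S=\{S_j:j\le n_*\}$ and $\mathcal O=\{H_j,S_j:j>n_*\}$. Work in $L^2(\varpi)\oplus\mathbb R^{\mathcal O}$. Append to each column of $\mathcal O$ its own unit vector, and to every other column the zero vector. For a set $\mathcal Y$ of columns of the latter kind, the Gram determinant of $\mathcal Y\cup\mathcal O$ in this space is
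$$\mathcal Z(\mathcal Y)=\sum_{\mathcal O'\subset\mathcal O}\operatorname{Gram}_{L^2(\varpi)}(\mathcal Y\cup\mathcal O').$$
Proposition 4.2(b) shows that $\mathcal Z(\mathcal S)>0$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathcal S\cup\mathcal O$. By (4.10),
$$\Big\|\Pi\sum_{j\le n_*}(-1)^jH_j\Big\|\le L+\sqrt n+o(1)\le2L.\tag{4.11}$$

A *piece* of $H_j$ is a column obtained by restricting its function $\phi$ to a subset of times. Let $P,P'$ be pieces of $H_i,H_j$, with $i,j\le n_*$. Schur's formula and Andréief's identity give
$$\langle\Pi P,\Pi P'\rangle\,\mathcal Z(\mathcal S)=\sum_{\mathcal O'\subset\mathcal O}\int_{z_1<z_2<\cdots}\det(P,\mathcal S,\mathcal O')(z)\,\det(P',\mathcal S,\mathcal O')(z)\prod_l\varpi(dz_l).$$
Putting the columns in order takes $i-1$ transpositions in the first determinant and $j-1$ in the second. By Lemma 4.1, $(-1)^{i+j}\langle\Pi P,\Pi P'\rangle\ge0$.

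Hence all terms in the square of (4.11) are nonnegative, however the columns are split into pieces. It follows that $\|\Pi P\|\le2L$ for each such piece. By Hadamard's inequality, any set $\mathcal P$ of at most $n$ such pieces satisfies
$$\mathcal Z(\mathcal S\cup\mathcal P)\le(2L)^{2n}\mathcal Z(\mathcal S).$$

Every subsequential profile of $\mathcal S\cup\mathcal O'$ agrees with $\mu^\star$ on $[0,\alpha]$. By (4.6) and Proposition 4.4, its value of $\mathcal E$ is at most $\mathcal E^\star$. There are at most $4^n$ sets $\mathcal O'$, so Proposition 4.2(a) yields
$$\mathcal Z(\mathcal S\cup\mathcal P)\le e^{2L^2\mathcal E^\star+o(L^2)}.\tag{4.12}$$

**Step 3: A large error produces a large piece.** Call $j<n_*$ *regular* if $\ell_j,\ell_{j+1}\ge\ell$ and no spell of $\tilde b$ shorter than $\ell$ meets $[s_j-\ell,s_j+\ell]$. By (4.4), each history has at most $L^{3/4}$ spells shorter than $\ell$. Thus only $O(L^{3/4})$ indices below $n_*$ are not regular.

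For regular $j$ we have $\lambda_j=\lambda:=\ell/20$. Define a piece $P_j$ of $H_j$ or $H_{j+1}$ as follows.

- If $|B_j|\ge5\lambda$, use the part of $B_j$ at distance between $3\lambda$ and $4\lambda$ from $s_j$. Lemma 4.3(c) applies.
- If $|B_j|<5\lambda$, use all of $B_j$. By regularity, its other endpoint is a turning point of $\tilde b$, and $|u_j-s_j|=\lambda$. Lemma 4.3(b) applies with $\eta=|B_j|\ge\mathrm{err}_j$.

In both cases $m(P_j,R)\ge\mathrm{err}_j\,e^{-C/\lambda}$, and the supports of $P_j$ and $S_j$ are at least $\lambda-N^{-2}$ apart. For every $j$, the supports and windows of $S_j$ and $P_j$ lie within $6\lambda_j$ of $s_j$. Hence Proposition 4.2(b) applies to any family formed from these columns.

**Step 4: Conclusion.** Suppose that the claim fails along a sequence. The inequality $\mathrm{err}_j>N^{-\kappa_j+\zeta}$ forces $\kappa_j>\zeta$, and hence $j<n_*$. Along a subsequence, the regular indices satisfying it have a profile $\omega\ne0$ supported in $[0,\alpha]$.

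Keep every $q$-th such index, and let $\mathcal P$ be the set of corresponding pieces. Choose $\mathcal O'\subset\{S_j:j>n_*\}$ so that $\mathcal S\cup\mathcal O'$ has profile $\mu^\star$. Proposition 4.2(b) and (4.6) give
$$\liminf\frac{\log\mathcal Z(\mathcal S\cup\mathcal P)}{2L^2}\ge\mathcal E\Big(\mu^\star+\frac\omega q\Big)+\frac1q\int(\zeta-\kappa)\,d\omega=\mathcal E^\star+\frac{\zeta|\omega|}{q}-\frac{\mathcal G(\omega)}{q^2}.$$
For large fixed $q$, this contradicts (4.12). ∎

*Proof of Theorem 2.4(ii).* *1. An optimal rule.* Enumerate the good histories with exactly $n$ turning points, all rational. Output the turning points of the first $\tilde b$ with $\|\widehat\Psi-\Psi_{\tilde b}\|_{L^2(\varpi)}\le L/2$, or $\{0\}$ if there is none.

With probability tending to one, $b$ is good, its turning points are irrational, and $\|\widehat\Psi-\Psi_b\|_{L^2(\varpi)}\le L/4$ by (4.2). A close rational approximation of $b^\circ$ then qualifies. Proposition 4.7 applies to $b^\circ$ and the selected history, which proves the first assertion.

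*2. The converse.* Given any rule, add to its output the dates produced by the rule above. This can only reduce its errors. For the enlarged set $\widehat S$, put
$$\hat\kappa_j=\min\{1,\ L^{-1}\log(1/\mathrm{err}_j)\}.$$
Form a density by giving weight $1/2$ to $(1+s)^{-2}$ on $(0,\infty)$, and spreading the remaining weight equally over the uniform laws on $[x-e^{-i},x+e^{-i}]$, for $x\in\widehat S$ and integers $0\le i\le L$. Gibbs' inequality with this density bounds the conditional differential entropy of $s_j$ given $\mathbf Z$ by $-L\,\mathbb E\hat\kappa_j+C\log L$.

For $\mathcal R\subset\{1,\dots,n\}$, the prior density of $s_{\mathcal R}$ is at most $C^n$. Therefore
$$L\sum_{j\in\mathcal R}\mathbb E\hat\kappa_j\le\mathsf I(s_{\mathcal R};\mathbf Z)+O(L\log L).$$
Let $\mathcal R$ be a residue class modulo $q$ in $\{1,\dots,n\}$. Then $(1-1/q)\mu^\star\le\bar\mu$, so (4.9) and (4.6) give
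$$\lim L^{-2}\,\mathsf I(s_{\mathcal R};\mathbf Z)\le\frac\nu q\int_0^\alpha\kappa\,dt+\frac{\mathcal G(\mu^\star)}{q^2}.$$
Sum over the $q$ classes and let $q\to\infty$. This yields $\sum_{j\le n}\mathbb E\hat\kappa_j\le\sum_{j\le n}\kappa_j+o(L)$.

By the first part, $\sum_j\mathbb E(\kappa_j-\hat\kappa_j)^+=o(L)$. Hence $\sum_j\mathbb E(\hat\kappa_j-\kappa_j)^+=o(L)$ as well. Since $\kappa_j\le1/2$, Markov's inequality gives the second assertion. ∎

## Appendix A. Some proofs

*Proof of Theorem 2.2.* We use the original units. Let $U(s,\cdot)$ be the cross-section of the shifted history $\iota(s+\cdot)$, and put $b_i=\log a_i$ and $v_i=\delta/\sigma_i^2+1/2$.

Suppose that regime $i$ holds on $[s,s')$. Extend $e^{v_iy}U(s',y)$ from $(b_i,\infty)$ as an odd function about $b_i$, and convolve it with the Gaussian kernel of variance $\sigma_i^2(s'-s)$. By Girsanov's theorem and the reflection principle, the result is a positive multiple of $e^{v_iy}U(s,y)$ on $(b_i,\infty)$.

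Thus $U(s,\cdot)$ extends from $(b_i,\infty)$ to an entire function $\widehat U$. Its largest real zero is $b_i$, and $\widehat U'(b_i)>0$. Oddness gives $\widehat U''(b_i)=-2v_i\widehat U'(b_i)$. So the restriction of $U(s,\cdot)$ to any interval above $b_1\vee b_2$ determines $(b_i,v_i)$, and hence the regime $i$ and the whole function.

Suppose that two histories have the same such restriction at age $s$. They then share their regime until the next turning point $s'$ of either. Gaussian convolution is injective on functions of exponential growth, so their functions $U(s',\cdot)$ agree above $b_1\vee b_2$. Turning points do not accumulate, and induction from $s=0$ completes the proof. ∎

*Proof of Proposition 4.2.* Let $h_z(r)=z(2\pi r^3)^{-1/2}e^{-z^2/(2r)}$ be the first-passage density to a flat barrier at distance $z$. By Lemma 4.1, $\det[h_{z_i}(r_j)]$ is the joint density of the ordered absorption times on the event that no paths meet. We use Cauchy's formula
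$$\det\Big[\frac1{\xi_i+\xi_j'}\Big]=\frac{\prod_{i<j}(\xi_i-\xi_j)(\xi_i'-\xi_j')}{\prod_{i,j}(\xi_i+\xi_j')}.\tag{A.1}$$
If $\xi_i=1/r_i\pm2/L^2$ with a fixed sign and $r_i\le CL$, then
$$\frac{|\xi_i-\xi_j|}{\xi_i+\xi_j}=e^{-G(r_i,r_j)}\big(1+O(1/L)\big).\tag{A.2}$$

*(a) Reduction to a flat barrier.* Put $t_i=t_{J_i}$, and let $\vartheta_i$ be the first time $t\ge t_i$ at which $W^i_t\le1$. Let $A$ be the event that $\vartheta_i\le\tau_i\wedge\sup J_i$ for all $i$, and that $W^i<W^j$ on $[0,\vartheta_i\wedge\vartheta_j)$ for all $i<j$. Lemma 4.1 and the strong Markov property of each path give
$$\det[H_j(z_i)]\le\mathbb P(A)\prod_i\sqrt N e^{-\gamma\inf J_i}M(H_i).$$
It suffices to show that $\mathbb P(A)\le e^{-L^2\mathcal G(\mu)+o(L^2)}$.

Discard the $O(L^{3/4})$ paths with $t_i<2$, which does not change the profile. From each remaining path subtract the ramp $(\Delta+1)\min\{1,(t-t_i+1)^+\}$. Lower paths receive larger ramps, so the order is preserved.

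On $A$, the shifted paths belong to the event $A'$ that they reach $-\Delta$ at times $r_i\in[t_i-1,\sup J_i]$ without meeting. The shift has squared Cameron–Martin norm $O(L)$. The Cameron–Martin formula and Hölder's inequality with exponent $\sqrt L$ give
$$\mathbb P(A)\le\mathbb P(A')^{1-1/\sqrt L}\,e^{O(L^{3/2})}.$$
Moreover, $\mathbb P(A')\le(CL)^d\sup_{z,r}\det[h_{z_i}(r_j)]$, with $r$ in the stated range.

*The flat determinant.* With $x_i=z_i^2/2$ and $\xi_j=1/r_j-2/L^2$, the last determinant is at most $L^d|\det[e^{-\xi_jx_i}]|$. Let $(e_l)$ be an orthonormal basis of the span of the $e^{-\xi_jx}$ in $L^2(0,\infty)$. Taking the trace of differentiation gives
$$\sum_le_l(0)^2=-2\sum_l\langle e_l',e_l\rangle=2\sum_j\xi_j.$$
The translations $f\mapsto f(x+\cdot)$ are contractions of this span, so $\sum_le_l(x)^2\le2\sum_j\xi_j$ for all $x\ge0$. Hadamard's inequality, (A.1) and (A.2) now yield
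$$\det[e^{-\xi_jx_i}]^2\le\Big(2\sum_j\xi_j\Big)^d\det\Big[\frac1{\xi_i+\xi_j}\Big]\le\exp\Big(-2\sum_{i<j}G(r_i,r_j)+O(L\log L)\Big).$$
The kernel $G$ is nonnegative and scale invariant. Approximating it from below by bounded continuous kernels gives $\liminf L^{-2}\sum_{i<j}G(r_i,r_j)\ge\mathcal G(\mu)$. This proves (a).

*(b)* Put $y_i=1+i/L^2$, take $1<z_1<\dots<z_d$, and start $W^i$ from $z_i+y_i$. Require that the paths $W^i-y_i$ first reach $0$ at times $r_i\in R_i$ without meeting. After $r_i$, require that $W^i$ stay below $y_{i+1}$ until it is absorbed during $J_i$.

Since $W^j\ge y_j$ until time $r_j$, no two unabsorbed paths meet. Lemma 4.1 gives the first inequality of (b), with
$$D(z+y)=\prod_i\Big(\sqrt Ne^{-\gamma(\inf R_i+3L^{3/4})}\Big)\int_{R_1\times\dots\times R_d}\det[h_{z_i}(r_j)]\,dr,$$
and $D=0$ elsewhere.

To bound the norm, square this expression and substitute $z_i^2=1+2x_i$. We have $z_i^2dz_i\ge dx_i$, and the density of $\varpi$ at $z_i+y_i$ is at least $cL^{-1}e^{-4x_i/L^2}$. Also $\sum_i1/r_i=O(L^{7/4})$. Andréief's identity therefore gives
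$$\|D\|^2\ge\exp\Big(2L^2\int(\tfrac12-\gamma t)\,d\mu-o(L^2)\Big)\inf_{r,r'}\det\Big[\frac1{\xi_i+\xi_j'}\Big],$$
where $r_i,r_i'\in R_i$, $\xi_i=1/r_i+2/L^2$ and $\xi_i'=1/r_i'+2/L^2$. By (A.1), (A.2) and the spacing of the windows, the determinant equals $\exp(-2\sum_{i<j}G(r_i,r_j)+O(L\log L))$.

The $r_i$ are $L^{-2}$-separated, and an interval of length $x\ge L^{3/4}$ contains $O(x)$ of them. For small $\theta$, pairs at distance at most $\theta L$ thus contribute $O(\theta\log(1/\theta)L^2+L^{7/4}\log L)$ to the sum. Hence $L^{-2}\sum_{i<j}G(r_i,r_j)\to\mathcal G(\mu)$, which proves (b). ∎

*Proof of Lemma 4.3.* We use three elementary facts.

First, $h_z(r)\le C/r$ for all $z>0$, and $h_z(r)\le C$ for $z\ge1$.

Second, on an interval of length between $1$ and $\Delta+3$, the Dirichlet heat kernel at time $t\le1$ is at least $ce^{-C/t}$ times the product of the distances of its two arguments to the boundary. We apply this to the intervals with top $y+L^{-2}$ and bottom $0$ or $-\Delta$, starting from $y\in[1,2]$. At elapsed times in $[\lambda/4,7\lambda]$, the density of exit through the bottom is then at least $e^{-C/\lambda}$. Powers of $L$ are absorbed here because $1/\lambda\ge\sqrt L$.

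Third, if $b=-\Delta$ on $[t,t+r)$ with $r\le1$, then $U_b(t,0)\ge c\sqrt r$. Indeed, with probability at least $c$ the drifted path survives this interval and ends above $\sqrt r$, and then (4.1) applies.

Part (a) follows from the first two facts. Part (c) follows from the last two, since $\phi(t,0)\ge c\sqrt\lambda$ on $J$. For downward jumps in (b), we have $w=0$ on $[s-\lambda,s+\eta)$ and $c\sqrt\lambda\le\phi(t,0)\le1$ on $J$, so the same facts give both bounds.

It remains to treat upward jumps in (b). Now $w=-\Delta$ on $[s-\lambda,s)$. With probability at least $\sqrt\eta\,e^{-C/\lambda}$, the path survives below the ceiling $y+L^{-2}$ and lies in $[\sqrt\eta,2\sqrt\eta]$ at time $s$. With probability at least $c$, it then hits $0$ before time $s+\eta/2$ without reaching $1$. There $\phi\ge c\sqrt\eta$, by the third fact. This proves the lower bound.

For the upper bound, note that the history that jumps at $s+\eta$ then stays at level $0$ for a time $\lambda$. Its survival probability from $(s+\eta,x)$ is thus at most $Cx^+/\sqrt\lambda$. Gaussian tail bounds give
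$$\mathbb E_{t,x}\phi(\tau,W_\tau)\le C\sqrt{\eta/\lambda}\;e^{-x^2/(4\eta)},\qquad t\in J.$$
For $t\le s$, convolution with the free heat kernel gives
$$\mathbb E_{t,y}\phi(\tau,W_\tau)\le\frac{C\eta}{\sqrt{\lambda(2\eta+s-t)}}\exp\Big(-\frac{y^2}{2(2\eta+s-t)}\Big).$$
On the set defining $M(H)$, these bounds are at most $L^C\eta$. ∎

*Proof of Lemma 4.5.* Let $r\le\min\{s_1,1\}$. On $(b(0),\infty)$, the function
$$e^{vz}\big(F_b(z)-1+e^{-2v(z-b(0))}\big)$$
is obtained by applying the Dirichlet heat semigroup, for time $r$, to a function bounded by $Ce^{-vz}$. By odd reflection, its $l$-th derivative is bounded by $C_lr^{-l/2}e^{-vz}$. In particular,
$$f_b\le C(1+s_1^{-1/2})f_0.\tag{A.3}$$

*(a)* By (4.1), the law at age $\ell$ gives mass at least $ce^{-2vz}$ to $[z^+,z^++\Delta+1]$, for $z>b(0)$. The transition density of reflected Brownian motion with drift $-v$ dominates the free one, as its explicit formula shows (Harrison, 1985). Hence $f_{b'}(z)\ge e^{-C/\ell}e^{-2vz}$ for $z>b(0)$.

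Put $\psi=\Psi_b-\Psi_{b'}$. Bounding relative entropy by the $\chi^2$-divergence gives
$$N\,\mathrm{KL}(f_b\|f_{b'})\le e^{C\sqrt L}\int_{b(0)}^\infty(\psi'-v\psi)^2dz.$$
We know that $|\psi^{(l)}(z)|\le C_l\sqrt N\ell^{-l/2}e^{-vz}$, so the range $z>L^2$ is negligible. On $(b(0),L^2]$, Lagrange interpolation at $l$ neighbouring grid points gives
$$|\psi|+|\psi'|\le C_l\big(N^{-\zeta}+\sqrt N\ell^{-l/2}N^{-\zeta(l-1)}\big).$$
For large fixed $l$, this is $O(N^{-\zeta})$, and (a) follows.

*(b)* If $f/\tilde f\le A$, then $\mathrm{KL}(f\|\tilde f)\le(1+\log A)\|f-\tilde f\|_1$. By (A.3), the quantity to be bounded is at most
$$\mathbb E\big[\big(CL+\log^+(1/s_1)\big)\big(N\|f_b-f_{b'}\|_1+2\big);E\big].$$
The event $s_1<N^{-2}$ contributes $o(1)$. It therefore suffices to prove that $\mathbb E[\|f_b-f_{b'}\|_1;E]\le C/N$.

Construct $Z$ and $Z'$ in (2.2) from the same Brownian motion, and put $Y_s=W_s-vs$ and $\eta=N^{-3}$. On $E\cap\{Z>Z'\}$, the supremum defining $Z$ is approached either after $s_n$ or within $\eta$ of some $s_j$ with $j\le n$.

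The first case requires $\sup_{s\ge s_n}Y_s\ge-\Delta$. Given $b$, this has probability at most $\mathbb Ee^{v(Y_{s_n}+\Delta)}=Ce^{-\gamma s_n}$.

In the second case, consider the spell at level $0$ adjacent to $s_j$. The maximum of $Y$ on this spell is at most its maximum on $[s_j-\eta,s_j+\eta]$. By independence of increments and the reflection principle, this has probability at most $C(\eta/\min\{1,\ell_j,\ell_{j+1}\})^{1/2}$ given $b$.

Taking expectations, we obtain $\mathbb P(E,\,Z>Z')\le C/N+CnN^{-3/2}$. The same bound holds for $Z'>Z$. The coupling inequality completes the proof. ∎
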